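\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Information Spreading in Dynamic Networks without Network Coding:\\
Centralized Online and Offline Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $k\le n$ tokens can be spread through an $n$-node network whose topology is an arbitrary connected graph in every round. Against a strong adversary, which sees the messages of a round before choosing its graph, token-forwarding is known to need $nk/n^{o(1)}$ rounds, even with centralized control and $n^{o(1)}$ tokens per message. Network coding needs only $O(n+k)$ rounds.

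Our main result is that this lower bound is due entirely to the last few tokens. We give a deterministic centralized online forwarding algorithm that uses $n^{o(1)}$ tokens per message and, against the same adversary, delivers a $1-o(1)$ fraction of the tokens to every node in $n^{1+o(1)}$ rounds. Consequently, if tokens are longer than a threshold of $n^{o(1)}$ bits, a centralized algorithm solves $k$-gossip exactly in $n^{1+o(1)}$ rounds with messages no longer than one token: a single node applies an erasure code, and all other nodes only forward what they receive and decode at the end. We next consider the offline problem, where the graphs are known in advance and a node broadcasts one token per round. We compute in deterministic polynomial time a forwarding schedule that delivers all tokens in $O(n+k\log^3k)$ rounds. This improves the bound $O(n\sqrt{k\log n})$ and is worst-case optimal up to a constant factor for all $k\le n/\log^3n$.
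\end{abstract}

\section{Introduction}
Links in mobile and peer-to-peer networks change too quickly for a routing structure to be built and then relied upon. Kuhn, Lynch, and Oshman~\cite{KLO} captured this in a model where an adversary picks a new connected graph in every round, and nodes broadcast without knowing their neighbors. The basic problem in this model is $k$-gossip, in which $k$ tokens have to reach all $n$ nodes. A static network solves it in $O(n+k)$ rounds by pipelining~\cite{Topkis}.

Dutta, Pandurangan, Rajaraman, and Sun~\cite{DPRS} proved that algorithms that only store and forward tokens need $\Omega(nk/\log n)$ rounds against a strong adversary, even under centralized control. Haeupler and Kuhn~\cite{HK} showed that larger messages help little: with $b\le k$ tokens per message, $\Omega(nk/(b^2\log n\log\log n))$ rounds are needed. If every node may instead send linear combinations of what it has received, $O(n+k)$ rounds suffice in the same centralized setting~\cite{Haeupler,HKarger}.

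This gap suggests that efficient spreading in a dynamic network requires coding at the relays. In this paper we ask whether it does. We examine two other resources, redundancy added at a single node and knowledge of the future graphs, and show that a centralized algorithm can almost close the gap with either one.

\subsection{Our results}
Our main result concerns the online setting of the lower bounds above.
\begin{itemize}
\item We give a deterministic centralized online token-forwarding algorithm that sends $b=2^{O(\log^{3/4}n)}$ tokens per message. Against a strong adversary, from any initial distribution of $k\le n$ tokens, it gives every node all but a $2^{-\sqrt{\log n}}$ fraction of the tokens in $n\cdot2^{O(\log^{3/4}n)}$ rounds (Theorem~\ref{thm:online}).
\item If tokens have at least $b\lceil\log 2n\rceil$ bits, a centralized algorithm solves $k$-gossip exactly against a strong adversary in $n\cdot2^{O(\log^{3/4}n)}$ rounds, with messages no longer than one token and with encoding at one node only (Corollary~\ref{cor:code}).
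\end{itemize}
For $k=n$ and this value of $b$, forwarding a $1-o(1)$ fraction of the tokens to every node thus takes $n^{1+o(1)}$ rounds, while forwarding all of them takes $n^{2-o(1)}$. The best previous forwarding bound that we know of, even for delivering half of the tokens, is the $O(n+nk/b)$ of flooding.

It is essential that a message carry several items. With one token per message, delivering half of the tokens takes $\Omega(nk/\log n)$ rounds. With one token-sized code word per message, coding at the source takes $\Omega(k(n/\log n)^{1/3})$ rounds. Both bounds are from~\cite{HK}. Our code symbols are shorter than a token, which is why the second bound does not apply.

We then turn to the problem, left open in~\cite{DPRS}, of finding tight bounds for offline token-forwarding. Here we need neither coding nor larger messages.
\begin{itemize}
\item We give a deterministic polynomial-time offline algorithm that solves $k$-gossip in $O(n+k\log^3k)$ rounds, with each node broadcasting one token per round (Theorem~\ref{thm:offline}).
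\end{itemize}
A single token needs $\Omega(n)$ rounds on a static path. Hence the worst-case offline complexity is $\Theta(n)$ for all $k\le n/\log^3n$. For larger $k\le n$, a gap of $O(\log^3n)$ remains.

\subsection{Related work}
The work closest to our online result is~\cite{HK}, which studies partial dissemination and source coding in this model and proves the lower bounds quoted above. Faster forwarding algorithms are known against weaker adversaries. Augustine et al.~\cite{AALPR} give a centralized $\tilde O((n+k)\sqrt n)$ round algorithm against an oblivious adversary. If every node starts with a random constant fraction of the tokens, simple randomized protocols take near-linear time, provided that the adversary does not see the current coin tosses~\cite{DPRSV,DFGN}.

For the offline problem, \cite{DPRS} gives schedules of length $O(\min\{nk,n\sqrt{k\log n}\})$. Dutta et al.~\cite{DPRSV} obtain $O((n+k)\log^2n)$ in the easier model where a node may send a different token to each neighbor. For static graphs in that model, Emdin, Guerraoui, and Paramonov~\cite{EGP} show that routing is within an $O(\log n)$ factor of coding.

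We use several existing ideas. Lemma~\ref{lem:shift} is close in spirit to the centralized load balancing routine of~\cite{AALPR}. Lemma~\ref{lem:carve} combines ball growing~\cite{AP} with the Vitali covering argument. The evolution graph and the cut argument of Lemma~\ref{lem:route} are from~\cite{DPRS}. Serving a set of nodes by disjoint paths from a smaller set is the approach of~\cite{DPRSV,EGP}. That approach fails under local broadcast when many paths need the same node, and we handle this case with the multiway cut theorem of Garg, Vazirani, and Yannakakis~\cite{GVY}.

\section{Model and problem statement}
There is a fixed set $V$ of $n\ge2$ nodes, and time proceeds in synchronous rounds. In round $t$ every node broadcasts a message, which is received by its neighbors in a connected undirected graph $G_t$ on $V$. We write $\log$ for the logarithm to base two.

\smallskip\noindent{\sl The $k$-gossip problem.}
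There are $k$ tokens, each initially held by at least one node, and every node must obtain all of them. Unless stated otherwise, $k\le n$. We write $K_v$ for the set of tokens that $v$ currently holds.

\smallskip\noindent{\sl Token-forwarding algorithms.}
In a token-forwarding algorithm with \emph{bandwidth} $b$, the message of $v$ consists of at most $b$ tokens of $K_v$. Nodes keep every token they receive, so the sets $K_v$ only grow.

\smallskip\noindent{\sl The online model.}
A centralized algorithm knows the initial distribution and $G_1,\dots,G_{t-1}$, and decides which tokens each node sends in round $t$. It does not see the contents of the tokens. The \emph{strong adversary} then chooses $G_t$, knowing all the messages of the round.

\smallskip\noindent{\sl The offline model.}
The algorithm is given the initial distribution and the whole sequence $\langle G_t\rangle$, and it outputs a schedule with bandwidth one.

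\section{An almost linear time online algorithm}
\label{sec:online}
Consider the nodes with the fewest tokens, grouped into classes with equal token sets. If every node outside a class sends something that the class lacks, then some member gains a token, whatever the graph. So the adversary has to keep the classes large.

To prevent this, we give each node a token, called its mark, that few other nodes have as their mark. A class must hold the marks of all its members, so a class with few tokens is small. As nodes learn more, marks become common within groups of similar nodes and stop being useful. We then renew the marks in many groups in parallel, and recurse.

\subsection{Shifting tokens along a path}
A \emph{register} is a variable that the algorithm keeps for a node. It is either empty or contains a token held by that node.

\begin{lemma}
\label{lem:shift}
Suppose that in some round every node is of one of three kinds: a \emph{supplier}, which broadcasts a designated token; a \emph{loaded} node, which broadcasts the token in its register; or an \emph{empty} node, whose register is empty. Suppose that there is a supplier and an empty node. Then after the round the registers can be updated so that one empty node becomes loaded, all loaded nodes stay loaded, and the multiset of register contents changes only by gaining the designated token of one supplier.
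\end{lemma}
\begin{proof}
Let $v_0,\dots,v_m$ be a shortest path, in the graph of the round, from the set of suppliers to the set of empty nodes. Its inner nodes are loaded. Put the designated token of $v_0$ in the register of $v_1$. For $2\le i\le m$, put the old register content of $v_{i-1}$ in the register of $v_i$. Each of these nodes has just received its new token.
\end{proof}

The path is chosen after the round, so the adversary gains nothing from seeing the messages. We fix a node $s$ for the rest of the paper.

\begin{lemma}
\label{lem:gather}
For $k\le2n$, all tokens can be brought to $s$ in $O(n\log n)$ rounds with bandwidth one.
\end{lemma}
\begin{proof}
Suppose $s$ lacks $m\ge1$ tokens. Give each of them a quota $M=\lceil2n/m\rceil$ and assign it to one of its holders. A node is a supplier while one of its assigned tokens has positive quota, and it designates such a token. Other nodes start empty, and so does a node that ceases to be a supplier.

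Apply Lemma~\ref{lem:shift} for $mM\le4n$ rounds. After each round, decrease the quota of the token that entered the registers, and empty the register of $s$. At the end at most $n$ of the $mM$ copies are in registers, so at least $mM/2$ have reached $s$. These include at least $m/2$ distinct tokens. Repeating $O(\log n)$ times proves the lemma.
\end{proof}

\subsection{Tasks and requests}
We use the parameters
\[
J=\max\{10,\lceil\sqrt{\log n}\rceil\},\qquad R=2^J,\qquad w=\lceil\sqrt J\rceil,\qquad q=R^{w+5}.
\]
They satisfy $R^{w^2}\ge R^J\ge n$ and $R\ge\max\{1024,4\ln n\}$. Also $R^{O(w)}=2^{O(\log^{3/4}n)}$.

\begin{definition}
A \emph{task} consists of a nonempty set $Z\subseteq V\setminus\{s\}$, a set $Y$ of tokens, positive integers $D$ and $\mu$, and a \emph{mark} $y(v)\in K_v\setminus Y$ for each $v\in Z$, such that no token is the mark of more than $\mu$ nodes. The \emph{value} of a node $v$ is $f(v)=|K_v\setminus Y|$. The task is \emph{complete} when $f(v)\ge(1-1/R)D$ for all $v\in Z$.

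A \emph{request} of the task is a token set $F\supseteq Y$ with $|F\setminus Y|\le(1-\frac1{2R})D$. A node \emph{serves} $F$ in a round if its message contains a token outside $F$.
\end{definition}

A \emph{procedure} for a task puts tokens only in the messages of nodes of $Z$. At the start of each round it may issue up to $|Z|$ requests, and it may assume that every node outside $Z$ serves all of them in that round. The caller of the procedure must make this assumption true. The caller may also add tokens to any message, which affects none of the arguments below.

One short message can serve many requests.

\begin{lemma}
\label{lem:serve}
Suppose a node $v$ is given at most $n$ requests $F$ of a task, each with $|K_v\setminus F|\ge D/(qR)$. Then $v$ can serve all of them with at most $qR^2/2+1$ tokens.
\end{lemma}
\begin{proof}
Take $A\subseteq K_v\setminus Y$ of size $\min\{f(v),2D\}$. For each request $F$, either $A\setminus F=K_v\setminus F$, or $|A|=2D$ and $|A\setminus F|\ge D$. In both cases $|A\setminus F|\ge|A|/(2qR)$. By averaging, some token of $A$ serves a $1/(2qR)$ fraction of the requests not yet served. Choosing tokens greedily, we finish after at most $2qR\ln n+1\le qR^2/2+1$ choices.
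\end{proof}

\begin{lemma}
\label{lem:base}
A task with $D\le q$ has a procedure that completes it in $q\mu D$ rounds with bandwidth $qR^2$.
\end{lemma}
\begin{proof}
Let $\ell<(1-1/R)D$ be the current minimum value in $Z$. Partition the nodes of $Z$ of value $\ell$ into classes according to the set $K_v\setminus Y$. This set contains the marks of the whole class, so a class has at most $\mu D$ members.

For each class, issue the request $F=Y\cup K_u$, where $u$ is any member. Every node of $Z$ outside the class holds at least $1\ge D/q$ tokens outside $F$, since $\ell$ is the minimum. We let all these nodes serve $F$, using Lemma~\ref{lem:serve}. Now every node outside the class serves $F$, and the graph has an edge leaving the class. Hence the value of some member increases.

So every class shrinks in every round, and the minimum value increases within $\mu D$ rounds. This has to happen at most $D\le q$ times.
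\end{proof}

\subsection{The recursive procedure}
Algorithm~\ref{alg:lift} handles a task with $D>q$. Put $g=\lceil D/q\rceil\le2D/q$. A \emph{phase} raises the minimum value by at least $g$, and consists of several \emph{steps}.

\begin{algorithm}[ht]
\caption{Procedure for a task with $D>q$}
\label{alg:lift}
\begin{algorithmic}[1]
\WHILE{the task is not complete}
\STATE Start a phase, and let $\ell=\min_{v\in Z}f(v)$.
\WHILE{$P=\{v\in Z:f(v)<\ell+g\}$ is nonempty}
\STATE Start a step. Choose centers $u$, radii $\rho_u$, and disjoint sets $Z_u$ by Lemma~\ref{lem:carve}.
\STATE For each center $u$, fix $Y_u=Y\cup K_u$.
\STATE For all centers in parallel, find marks outside $Y_u$ for $Z_u$ by Lemma~\ref{lem:mark}.
\STATE For all centers in parallel, complete the \emph{child task} $(Z_u,Y_u,4\rho_u,100R\mu)$ with these marks.
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We now fix one step. The quantities defined next are evaluated at its start and then kept fixed. For $u,v\in Z$ let
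\[
d(u,v)=|K_v\setminus(Y\cup K_u)|,\qquad B(u,\rho)=\{v\in Z:d(u,v)<\rho\}.
\]
The function $d$ satisfies $d(u,v)\le d(u,z)+d(z,v)$. It is not symmetric, but $d(v,u)-d(u,v)=f(u)-f(v)$. All values in $Z$ are at least $\ell$, so
\begin{equation}
\label{eq:sym}
d(v,u)<d(u,v)+g\qquad\text{for all }u\in P,\ v\in Z.
\end{equation}

\begin{lemma}
\label{lem:carve}
There is a set of centers $u\in P$ with integer radii $g\le\rho_u\le R^4D/(8q)$ such that the sets $Z_u=B(u,4\rho_u)$ are pairwise disjoint, and the sets $B(u,\rho_u)$ together contain at least $|P|/R$ nodes of $P$.
\end{lemma}
\begin{proof}
For every $u\in P$ there is a radius $\rho_u=16^jg$, with $0\le j<J$, such that
\[
|P\cap B(u,16\rho_u)|\le R\,|P\cap B(u,\rho_u)|,
\]
since otherwise $|P|>R^J\ge n$. We have $\rho_u\le16^{J-1}g\le R^4D/(8q)$.

Scan $P$ in order of nonincreasing radius, and make $u$ a center if $B(u,4\rho_u)$ is disjoint from the sets of the earlier centers. If $v\in P$ is not a center, then $B(v,4\rho_v)$ shares a node $z$ with $Z_u$ for a center $u$ with $\rho_u\ge\rho_v$. By~\eqref{eq:sym},
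\[
d(u,v)\le d(u,z)+d(z,v)<4\rho_u+4\rho_v+g\le9\rho_u.
\]
Hence the sets $B(u,16\rho_u)$ of the centers cover $P$, and the lemma follows from the choice of radii.
\end{proof}

For a center $u$, the nodes that need a new mark form the set $H_u=\{v\in Z_u:y(v)\in Y_u\}$, which contains $u$. Let $h_u=|H_u|$. The nodes just outside $Z_u$ may hold too few tokens outside $Y_u$ to supply $h_u$ sufficiently different marks. We therefore draw the marks from beyond a larger ball $X_u\supseteq Z_u$, defined by
\[
r_u=\max\left\{\rho_u,\left\lfloor\frac{h_u}{16R\mu}\right\rfloor\right\},\qquad X_u=B(u,4r_u).
\]
We have $g\le\rho_u\le D/(16R)$ and $f(u)<(1-1/R)D+g\le D$. So at most $\mu f(u)\le\mu D$ nodes of $Z$ have their mark in $Y_u$. In particular $h_u\le\mu D$, and so $r_u\le D/(16R)$. We obtain
\begin{equation}
\label{eq:size}
f(u)+4r_u\le\Big(1-\frac1{2R}\Big)D
\qquad\text{and}\qquad
h_u\le32R\mu\,r_u.
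\end{equation}
The balls $X_u$ may overlap, but the old marks limit by how much.

\begin{lemma}
\label{lem:overlap}
Every node lies in $X_u$ for at most $q+1$ centers $u$.
\end{lemma}
\begin{proof}
Fix $v\in Z$. If $r_u=\rho_u$ then $X_u=Z_u$, so at most one such center has $v\in X_u$. Now let $v\in X_u$ with $r_u>\rho_u$, so that $h_u\ge16R\mu r_u$.

The marks of $H_u$ lie in $K_u\setminus Y$. By~\eqref{eq:sym}, fewer than $4r_u+g\le5r_u$ tokens of this set are missing from $K_v$. Thus at least $h_u-5\mu r_u\ge\mu g$ nodes of $H_u$ have their mark in $K_v\setminus Y$.

On the other hand, $f(v)\le f(u)+4r_u\le D$, so at most $\mu D$ nodes of $Z$ have their mark in $K_v\setminus Y$. The sets $H_u$ are disjoint. Hence there are at most $D/g\le q$ such centers.
\end{proof}

\begin{lemma}
\label{lem:mark}
For a center $u$, in $3\mu D$ rounds every $v\in Z_u$ can be given a mark in $K_v\setminus Y_u$ so that no token is used more than $100R\mu$ times. In each round this takes at most one token in the message of each node of $X_u$, and one request $F$ served by all nodes outside $X_u$. Every $v\in Z\setminus X_u$ has $|K_v\setminus F|\ge g$.
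\end{lemma}
\begin{proof}
Let $c=\lceil\mu D/h_u\rceil$ and $M=\lceil3\mu D/r_u\rceil$. Give each $v\in X_u$ a register, which contains $y(v)$ if $y(v)\notin Y_u$ and is empty otherwise. At most $\mu D$ registers are empty, among them all those of $H_u$.

We apply Lemma~\ref{lem:shift} in every round, with the nodes outside $X_u$ as suppliers. A token is \emph{imported} when it enters the registers from a supplier. The set $F$ consists of $Y_u$ and the tokens already imported $M$ times, and each supplier designates a token of its message outside $F$. The first $c$ times that a node of $H_u$ becomes loaded, it moves its register content to a private list and becomes empty again. The process ends when no register is empty, after at most $\mu D+ch_u\le3\mu D$ rounds.

At most $3\mu D/M\le r_u$ tokens are ever imported $M$ times. So $F$ is a request by~\eqref{eq:size}, and every node of $Z\setminus X_u$ holds at least $4r_u-r_u\ge g$ tokens outside $F$.

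At the end, every node of $H_u$ has a list of $c$ entries, all held by it and all outside $Y_u$. A token occurs at most $\mu+M$ times in all lists together. Any $j$ lists therefore contain at least $jc/(\mu+M)$ distinct tokens. By Hall's theorem we can pick a new mark from each list so that no token is picked more than $\lceil(\mu+M)/c\rceil$ times. By~\eqref{eq:size},
\[
\frac{\mu+M}{c}\le\mu+1+\frac{3h_u}{r_u}\le\mu+1+96R\mu.
\]
The nodes of $Z_u\setminus H_u$ use their old marks. In total a token is used at most $2\mu+1+96R\mu\le100R\mu$ times.
\end{proof}

The new marks belong to the child task only. The parent task keeps its own marks throughout.

\begin{lemma}
\label{lem:task}
For every integer $j\ge0$, a task with $D\le qR^{wj}$ has a procedure that completes it in $qR^{8j}\mu D$ rounds with bandwidth $(j+1)qR^2$.
\end{lemma}
\begin{proof}
We use induction on $j$. If $D\le q$, apply Lemma~\ref{lem:base}. Otherwise $j\ge1$ and we run Algorithm~\ref{alg:lift}. A child task has $4\rho_u\le R^4D/(2q)\le D/R^w$, so the induction hypothesis applies to it with $j-1$.

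First, we show that all requests are served. A request $F$ of the child at $u$ contains $Y_u$ and has $|F\setminus Y_u|\le(1-\frac1{2R})4\rho_u$. By~\eqref{eq:size} it is also a request of the parent. The parent issues all requests of its children and of Lemma~\ref{lem:mark} as its own, so they are served outside $Z$. There are at most $\sum_u|Z_u|\le|Z|$ of them in a round.

Inside $Z$, a request $F$ of the child at $u$ must be served by each $v\in Z\setminus Z_u$. Such a node holds at least $4\rho_u$ tokens outside $Y_u$, so $|K_v\setminus F|\ge2\rho_u/R\ge D/(qR)$. The requests of Lemma~\ref{lem:mark} that $v$ must serve also satisfy $|K_v\setminus F|\ge D/(qR)$. By Lemma~\ref{lem:serve}, $v$ serves all its requests with $qR^2/2+1$ tokens.

Next, we bound the bandwidth. By Lemma~\ref{lem:overlap}, a node broadcasts at most $q+1$ register contents. Together with the tokens that serve requests, this makes at most $qR^2$ tokens. The node belongs to at most one child, which adds at most $jqR^2$ tokens.

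Finally, we count rounds. A node of $P\cap B(u,\rho_u)$ starts a step with fewer than $\rho_u$ tokens outside $Y_u$. It ends the step with at least $(1-1/R)4\rho_u\ge2\rho_u$ such tokens. Its value grows by at least $g$, so it leaves $P$. By Lemma~\ref{lem:carve}, a phase has at most $R\ln n+1\le R^2$ steps. There are at most $q$ phases. A step takes at most
\[
3\mu D+qR^{8(j-1)}\cdot100R\mu\cdot\frac{R^4D}{2q}\le53R^{8j-3}\mu D\le R^{8j-2}\mu D
\]
rounds. The total is at most $qR^{8j}\mu D$.
\end{proof}

\begin{theorem}
\label{thm:online}
Let $k\le2n$. There is a deterministic centralized online token-forwarding algorithm with bandwidth $b=2^{O(\log^{3/4}n)}$ that, against a strong adversary and from any initial distribution, gives every node at least $(1-2^{-\sqrt{\log n}})k$ tokens in $n\cdot2^{O(\log^{3/4}n)}$ rounds.
\end{theorem}
\begin{proof}
Bring all tokens to $s$ by Lemma~\ref{lem:gather}. Then apply Lemma~\ref{lem:shift} for $n-1$ rounds, where all other nodes start empty and $s$ designates the tokens in cyclic order. This loads every other node and uses each token at most $\mu=\lceil n/k\rceil$ times.

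The register contents are marks for the task with $Z=V\setminus\{s\}$, $Y=\emptyset$, and $D=k\le qR^{w^2}$. The node $s$ holds at least $k/(2R)$ tokens outside any request, so it can serve all requests by Lemma~\ref{lem:serve}. Lemma~\ref{lem:task} with $j=w$ completes the task with bandwidth $b=(w+1)qR^2$ in at most $qR^{8w}(n+k)$ rounds. Every node then holds at least $(1-1/R)k$ tokens.
\end{proof}

\begin{corollary}
\label{cor:code}
Let $b$ be as in Theorem~\ref{thm:online}, and let the $k\le n$ tokens be strings of $\beta\ge b\lceil\log2n\rceil$ bits. A deterministic centralized online algorithm solves $k$-gossip against a strong adversary in $n\cdot2^{O(\log^{3/4}n)}$ rounds with messages of at most $\beta$ bits. Only $s$ encodes; every other node sends only unaltered tokens or code symbols that it holds.
\end{corollary}
\begin{proof}
Bring all tokens to $s$ by Lemma~\ref{lem:gather}. Let $\lambda=\lfloor\beta/b\rfloor$, and cut each token into $\lceil\beta/\lambda\rceil\le2b$ pieces of $\lambda$ bits, padding the last. For each $i$, the node $s$ encodes the $i$th pieces of the $k$ tokens with a Reed--Solomon code~\cite{RS} of length $2k$ over the field with $2^\lambda\ge2n$ elements. Any $k$ of the $2k$ symbols determine these pieces.

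For each $i$ in turn, apply Theorem~\ref{thm:online} with the $2k$ symbols as tokens. A message has at most $b\lambda\le\beta$ bits. Every node receives at least half of the symbols, and so can decode.
\end{proof}

\section{An $O(n+k\log^3k)$ round offline algorithm}
\label{sec:offline}
We build the schedule backwards in time. A \emph{demand} is a set of pairs $(v,x)$, each asking that node $v$ hold token $x$. Its \emph{support} is the set of nodes that occur in it. An interval of rounds \emph{reduces} a demand $E$ to a demand $E'$ if some schedule for the interval satisfies $E$ at its end whenever $E'$ is satisfied at its start. Since nodes keep their tokens, the interval then also reduces $E\cup E''$ to $E'\cup E''$ for every $E''$. We will reduce the full demand of $nk$ pairs to one of $O(n)$ pairs, which a single flow can satisfy.

\smallskip\noindent{\em Evolution graph:}
Number the rounds of an interval $1,\dots,\tau$. A \emph{slot} $[v,t]$ stands for the broadcast of $v$ in round $t$. The evolution graph has a vertex for every slot, and a vertex $v_t$ for every node $v$ and $0\le t\le\tau$. It has an arc of capacity one from $v_{t-1}$ to $[v,t]$. It has arcs of infinite capacity from $v_{t-1}$ to $v_t$, and from $[v,t]$ to $u_t$ for each neighbor $u$ of $v$ in $G_t$. An integral flow decomposes into paths with disjoint slots, and each path can carry any token held at its origin.

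Given a cut of finite capacity, let $A_t$ be the set of nodes $v$ with $v_t$ on the source side. Then $A_0\subseteq\dots\subseteq A_\tau$. Call $[v,t]$ \emph{crossing} if $v\in A_{t-1}$ and $v$ has a neighbor in $G_t$ outside $A_t$. Every crossing slot contributes one to the capacity of the cut.

\begin{lemma}
\label{lem:route}
Given multisets of $M$ origins and $M$ destinations in $V$, any $n+M$ consecutive rounds contain $M$ slot-disjoint paths that match the origins to the destinations in some order.
\end{lemma}
\begin{proof}
Attach a source to the origins at time $0$ and a sink to the destinations at time $\tau=n+M$, with the multiplicities as capacities. A cut with $A_0=\emptyset$ or $A_\tau=V$ has capacity at least $M$. In any other finite cut, connectivity gives a crossing slot in every round with $A_{t-1}=A_t$. There are at least $\tau-n=M$ such rounds.
\end{proof}

We need the following result on undirected graphs whose non-terminal vertices have nonnegative weights. A \emph{multiflow} is a fractional packing of paths between distinct terminals, with the weights as vertex capacities.

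\begin{lemma}[\cite{GVY}]
\label{lem:gvy}
If the terminals are pairwise non-adjacent, one can find in polynomial time a set of non-terminals that separates every two terminals and whose weight is at most twice the maximum value of a multiflow.
\end{lemma}

The next lemma is the key step. Either many nodes can pass their demands to other nodes along disjoint paths, or a few slots separate the nodes from one another. In the second case the same few broadcasts can serve all the separated nodes at once.

\begin{lemma}
\label{lem:dichotomy}
Let $Q$ be a set of $p\ge4$ nodes, each demanding at most $\sigma$ tokens, where $\sigma\le k$ is an integer with $p\sigma\ge n$. Let $\Gamma$ be a positive integer. For any interval of $\Gamma k$ rounds there is a set $Q'\subseteq Q$ with $|Q'|\ge p/16$ such that the interval reduces the demand of $Q'$ to one of the following:
\begin{enumerate}
\item[(a)] a demand of no larger size with support in $Q\setminus Q'$;
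\item[(b)] a demand of size at most $64p\sigma/\Gamma+\sigma n/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form an undirected graph $H$ on the slots of the interval, each of weight one. Join $[u,t]$ to $[v,t]$ when $uv$ is an edge of $G_t$, and join $[v,t]$ to $[v,t+1]$. For each $v\in Q$, add an \emph{anchor} of weight $64\sigma$ adjacent to all slots of $v$, and a terminal adjacent only to this anchor. Let $\phi$ be the maximum value of a multiflow in $H$.

\smallskip
First, suppose $\phi>16p\sigma$. Color $Q$ red and blue so that at least half of the multiflow joins terminals of different colors. The greedy algorithm for maximum cut does this. In the evolution graph, attach a source to the red nodes at time $0$ with infinite capacity. Attach each blue node at time $\tau$ to a sink with capacity $64\sigma$.

Given a finite cut of this network, delete from $H$ the crossing slots, the anchors of the blue nodes in $A_\tau$, and the slots $[v,t]$ with $v\in A_t\setminus A_{t-1}$. The deleted weight is at most the capacity of the cut plus $n$.

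Every remaining slot $[v,t]$ is either \emph{inner}, with $v\in A_{t-1}$, or \emph{outer}, with $v\notin A_t$. No edge joins the two kinds. Within a round, the inner end of such an edge would be crossing. Between rounds, such an edge is excluded because the sets $A_t$ increase. Among the remaining slots, red anchors are adjacent only to inner ones, and the remaining blue anchors only to outer ones. So we have separated the red terminals from the blue terminals, and the deleted weight is at least $8p\sigma$.

Thus the network has an integral flow of value at least $8p\sigma-n\ge7p\sigma$. Let $Q'$ be the set of blue nodes that receive at least $\sigma$ units. The other nodes receive at most $p\sigma$ units in total, so $|Q'|\ge6p/64\ge p/16$. Assign the tokens demanded by each node of $Q'$ to distinct paths ending there, and let the red origin of each path demand its token. This gives~(a).

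\smallskip
Now suppose $\phi\le16p\sigma$. Lemma~\ref{lem:gvy} gives a separating set of weight at most $32p\sigma$, which contains at most $p/2$ anchors. Let $Q'$ be the set of nodes whose anchors survive, so $|Q'|\ge p/2\ge2$. The \emph{territory} of $v\in Q'$ is the set of slots in the component of its anchor after the separating set is deleted. Territories are pairwise disjoint.

Split the interval into $\Gamma$ blocks of $k$ rounds, and choose a block with $z\le32p\sigma/\Gamma$ deleted slots. We use only this block and number its rounds $1,\dots,k$. Let $C_t$ be the set of nodes whose slot in round $t$ is deleted. It is nonempty, since otherwise the slots of round $t$ would connect two surviving anchors. Let $N_t$ consist of $C_t$ and its neighbors in $G_t$. Let $n_v$ be the number of nodes that have a slot of the block in the territory of $v$. Consecutive surviving slots of a node lie in the same component, so
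\begin{equation}
\label{eq:territory}
\sum_{v\in Q'}n_v\le n+z.
\end{equation}

For $v\in Q'$, take the evolution graph of the block and keep only the slots in the territory of $v$. For each round $t$, add a vertex $e_t$ with an arc of capacity one from a source, and arcs of infinite capacity to $u_t$ for all $u\in N_t$. The sink is $v_k$. We claim that the maximum flow is at least $k-n_v$.

Consider a finite cut and a round $t$, and note that $v\notin A_t$. If $N_t\not\subseteq A_t$, the arc into $e_t$ is cut. Otherwise $v\notin C_t$, and the component of $v$ in $G_t-C_t$ contains a node of $N_t\subseteq A_t$. This component then has an edge $uu'$ with $u\in A_t$ and $u'\notin A_t$, and $[u,t]$ lies in the territory of $v$. Either $[u,t]$ is crossing, or $u\in A_t\setminus A_{t-1}$. The latter happens in at most $n_v$ rounds, which proves the claim.

Fix an integral maximum flow for each $v\in Q'$. Number the tokens modulo $k$ and choose a shift $\theta$. In round $t$, all nodes of $C_t$ broadcast token $t+\theta$, and every flow path through $e_t$ carries this token. No slot is used twice, because the territories are disjoint and contain no deleted slot. The new demand consists of the $z$ pairs needed for the broadcasts of the sets $C_t$, and the pairs demanded by $Q'$ that are not delivered.

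For uniformly random $\theta$, a given token fails to reach $v$ with probability at most $n_v/k$. By~\eqref{eq:territory} and $\sigma\le k$, some $\theta$ gives a new demand of size at most
\[
z+\frac{\sigma(n+z)}k\le2z+\frac{\sigma n}k\le\frac{64p\sigma}{\Gamma}+\frac{\sigma n}k.
\]
This gives~(b).
\end{proof}

\begin{lemma}
\label{lem:halve}
Let $k\ge2$, $S=\lceil32\ln k\rceil$, and $M\ge4096n$. Any interval of $1024S^2k$ rounds reduces any demand of size at most $M$ to a demand of size at most $M/2$.
\end{lemma}
\begin{proof}
Let $\Gamma=1024S$. Split the interval into $S$ parts of $\Gamma k$ rounds, and process them from last to first. We maintain an \emph{active} demand of size at most $M$, initially the given one, and a \emph{deferred} demand, initially empty. Let $m$ be the size of the active support. We stop as soon as $m\le M/(8k)$.

Otherwise $m>512$. Put $\sigma=\min\{k,\lfloor2M/m\rfloor\}$ and $p=\lceil m/2\rceil$. Fewer than $m/2$ nodes have more than $\sigma$ active pairs, so the support contains a set $Q$ of $p$ nodes with at most $\sigma$ each. We have $p\sigma\le2M$. Also $p\sigma\ge n$: if $\sigma=k$ then $p\sigma\ge M/16$, and otherwise $\sigma\ge M/m$ and $p\sigma\ge M/2$.

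Apply Lemma~\ref{lem:dichotomy} to the current part and remove the active pairs of $Q'$. In case (a) add the new pairs to the active demand, and in case (b) to the deferred demand. The active demand does not grow in size, and its support loses at least $m/32$ nodes. Since $n(31/32)^S\le n/k\le M/(8k)$, we stop within $S$ parts.

At the end the active demand has size at most $mk\le M/8$. Each part defers at most $128M/\Gamma+2Mn/(mk)$ pairs. The successive values of $m$ exceed $M/(8k)$, and each is at most $31/32$ times the previous one. Hence their reciprocals sum to at most $256k/M$. The deferred demand therefore has size at most $M/8+512n\le M/4$.
\end{proof}

\begin{theorem}
\label{thm:offline}
For $k\le n$, a deterministic polynomial-time offline algorithm computes a token-forwarding schedule with bandwidth one that solves $k$-gossip in $O(n+k\log^3k)$ rounds.
\end{theorem}
\begin{proof}
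Reserve $n+k$ rounds, then $4097n$ rounds, and then $\lceil\log k\rceil$ intervals of the length in Lemma~\ref{lem:halve}. Start from the demand of all $nk$ pairs, and apply Lemma~\ref{lem:halve} to these intervals from last to first, until the demand $E$ has size at most $4096n$.

By Lemma~\ref{lem:route}, the first $n+k$ rounds bring all tokens to $s$. By the same lemma, the next $4097n$ rounds contain slot-disjoint paths from $s$, one for each pair of $E$. These satisfy $E$, and the remaining intervals then deliver every token to every node. The construction uses only linear programs, maximum flows, Lemma~\ref{lem:gvy}, greedy colorings, and searches over $k$ shifts.
\end{proof}

\section{Conclusion and open questions}
We showed that with centralized control and $n^{o(1)}$ tokens per message, a strong adversary cannot keep more than a vanishing fraction of the tokens from any node beyond $n^{1+o(1)}$ rounds. For sufficiently long tokens, coding at one node therefore comes within an $n^{o(1)}$ factor of the worst-case time of coding at every node. Offline, plain forwarding matches the static bound for all $k\le n/\log^3n$.

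Both algorithms are centralized, and we prove nothing here about distributed protocols. It would be interesting to know whether Lemma~\ref{lem:shift} has an efficient distributed substitute. We also do not know whether Theorem~\ref{thm:online} holds with polylogarithmic bandwidth and overhead, or whether the $\Omega(k(n/\log n)^{1/3})$ bound of~\cite{HK} for one code word per message is tight. Finally, does every sequence of connected graphs admit an offline schedule of $O(n)$ rounds when $k=n$?

\end{document}
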